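\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Remark,style=definition]{remark}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rpos}{\mathbb{R}_{>0}}
\newcommand{\Leh}{\mathscr{L}}
\newcommand{\Fib}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Rigidity of the Lehmer Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

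\begin{document}
\maketitle

\begin{abstract}
Two positive measures have the same Lehmer transform exactly when their
Mellin transforms differ by a periodic factor, the gauge. Ataei proved that,
if the transform grows at geometric rate $\eta$, the gauge lies within a
factor $e^{\pm\eta/4}$ of a constant, and conjectured that its true size is
exponentially small in $1/\eta$. We determine all gauges that occur at a
given rate: they are the quotients of two positive mixtures of translates of
one theta function. Equivalently, two measures share a curve of at most
geometric growth if and only if they become equal after multiplicative
convolution with two measures that share a lognormal curve. This proves the
conjecture and gives the optimal replacement for $\eta/4$ at every rate,
asymptotic to $4e^{-2\pi^2/\eta}$ as $\eta\to0$, together with the extremal
gauges. A bound of the same form holds on finite windows with no growth
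hypothesis. We also show that no rate of growth forces indeterminacy, which
answers a second question of Ataei in the negative.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

A difference equation fixes its solution only up to a periodic function, and
a uniqueness theorem for such an equation has to say what removes that
freedom. In the theorem of Bohr and Mollerup it is logarithmic convexity. The
moment function of a positive measure is logarithmically convex, but it is
also positive definite along vertical lines, which is a much stronger
property. The difference matters when a measure is to be recovered from its
Lehmer transform, the ratio of its moments of orders $s$ and $s-1$ regarded
as a function of $s$.

The transform was introduced by Ataei and Wang~\cite{ataeiwang}, and its
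inversion was studied by Ataei~\cite{ataei}. The rigidity theorem of that
paper states that two measures with a common curve of geometric growth rate
$\eta$ have moment functions that are proportional up to a factor
$e^{\pm\eta/4}$. The case $\eta=0$ belongs to the theory of Gamma-type
equations of Krull~\cite{krull} and Webster~\cite{webster}, for which see
also~\cite{marichal}. Rigidity for bounded support is used again by Ataei and
Vinogradov~\cite{ataeivinogradov}. For $\eta>0$ we know of no improvement on
the bound of~\cite{ataei}, and three questions about it are left open there.
Is the periodic factor exponentially small in $1/\eta$? What is the best
constant for log-convex solutions? Does geometric growth always produce
non-uniqueness?

The basic example of non-uniqueness is the lognormal law. It shares its curve
with the modulated densities of Stieltjes and Heyde~\cite{heyde} and with the
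lattice laws of Chihara~\cite{chihara} and Leipnik~\cite{leipnik}. The laws
with this curve are those on which size biasing acts as a dilation, and they
have been completely described; see Pakes~\cite{pakes},
L\'opez-Garc\'ia~\cite{lopez}, and Arratia, Goldstein and Kochman~\cite{agk}.
On the logarithmic scale such laws also appear in the work of Bobkov,
Chistyakov and G\"otze~\cite{bcg}. These results concern exactly log-affine
curves.

The main result of this paper is that the lognormal example is universal.
Every periodic factor that occurs for a curve of at most geometric growth,
however irregular, already occurs for the lognormal curve of the same rate.
The factors can therefore be listed, and the best bound can be read from the
list. At $\eta=1$ it replaces the exponent $0.25$ by about
$1.07\times10^{-8}$. It is attained at every rate by two interlaced lattice
measures, and it needs control of the growth only on average and only along a
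sequence of long windows. A second argument gives a bound of the same form
from two values of the curve, and so applies to heavy-tailed laws. The other
two questions are also answered: the best exponent for log-convex solutions
is $\eta/8$, and determinate measures occur at every rate of growth.

Section~\ref{sec:foundations} fixes notation and recalls the lognormal fiber.
Section~\ref{sec:universal} contains the universality theorem and
Section~\ref{sec:sharp} the sharp bounds. Section~\ref{sec:windows} treats
finite windows, Section~\ref{sec:determinacy} treats determinacy, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are
in the Appendix.

%=====================================================================
\section{Foundations}\label{sec:foundations}
%=====================================================================

Measures on $\Rpos=(0,\infty)$ are positive, Borel and nonzero. In the
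notation of~\cite{ataei}, the partition function, free energy and Lehmer
transform of $\mu$ are
\begin{equation}
Z_\mu(s)=\int x^s\dd\mu(x),\qquad K_\mu=\log Z_\mu,\qquad
\Leh_\mu(s)=\frac{Z_\mu(s)}{Z_\mu(s-1)} .
\end{equation}
The transform is defined on the set $S_\mu$ where both integrals are finite,
and $\Lambda_\mu=\log\Leh_\mu$. Throughout, $S$ is an open interval of length
greater than one and $I=S\cup(S-1)$. We write $\T=\R/\Z$ and
$\osc f=\sup f-\inf f$.

We use the following standard facts, which can be found
in~\cite[Sections~2 and~4]{ataei}. If $S\subset S_\mu$, then $Z_\mu$ is
holomorphic on the strip $\{\Re z\in I\}$, where
\begin{equation}\label{eq:ridge}
Z_\mu(\bar z)=\overline{Z_\mu(z)},\qquad |Z_\mu(x+iy)|\le Z_\mu(x).
\end{equation}
The function $K_\mu$ is convex on $I$. Hence $\Leh_\mu$ is nondecreasing, and
\begin{equation}\label{eq:chord}
K_\mu'(b)-K_\mu'(a)\le\Lambda_\mu(t)-\Lambda_\mu(s)
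\qquad\text{if } s,t\in S\text{ and }s\le a\le b\le t-1 .
\end{equation}
A measure is determined by its partition function on any open interval where
that function is finite; we call this \emph{strip uniqueness}. Finally,
$Z_{\mu\boxtimes\nu}=Z_\mu Z_\nu$, where $\mu\boxtimes\nu$ is the image of
$\mu\otimes\nu$ under multiplication.

\begin{definition}[Companions and gauge]
The measures $\mu$ and $\nu$ are \emph{companions on $S$} if
$S\subset S_\mu\cap S_\nu$ and $\Leh_\mu=\Leh_\nu$ on $S$. Their \emph{gauge}
is $G=Z_\nu/Z_\mu$. The measure $\mu$ is \emph{determinate on $S$} if all its
companions on $S$ are scalar multiples of $\mu$.
\end{definition}

By the identity theorem, $G(z)=G(z-1)$ for $\Re z\in S$. The gauge thus
extends to a $1$-periodic meromorphic function on $\C$, positive on $\R$. Its
oscillation is always taken over $\R$.

\begin{definition}[Growth rates]
For a positive nondecreasing function $g$ on an unbounded interval $S$, the
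\emph{lower rate} is
\begin{equation}\label{eq:rate}
r(g)=\liminf_{\substack{t-s\to\infty\\ s,t\in S}}
\frac{\log g(t)-\log g(s)}{t-s}\in[0,\infty].
\end{equation}
If $S$ is unbounded above, the \emph{upper rate} is
$\eta(g)=\limsup_{s\to\infty}\log\bigl(g(s+1)/g(s)\bigr)$.
\end{definition}

Summing unit increments shows that $r(g)\le\eta(g)$. The rigidity theorem
of~\cite[Section~5]{ataei} asserts that companions on a right half-line
satisfy
\begin{equation}\label{eq:old}
\osc\log G\le\tfrac12\,\eta(\Leh_\mu).
\end{equation}

Our bounds are expressed through the heat kernel of the circle. For $\beta>0$
let $\gamma_\beta(u)=\sqrt{\beta/2\pi}\,e^{-\beta u^2/2}$ and
$q=e^{-2\pi^2/\beta}$. Poisson summation and Jacobi's triple
product~\cite[Chapter~21]{ww} give
\begin{equation}\label{eq:theta}
\vartheta_\beta(s):=\sum_{n\in\Z}\gamma_\beta(s+n)
=\prod_{m\ge1}(1-q^{2m})\bigl(1+2q^{2m-1}\cos2\pi s+q^{4m-2}\bigr).
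\end{equation}
On $\T$ this function has integral one, a unique maximum at $0$ and a unique
minimum at $\frac12$. Expanding the logarithm of the product gives
\begin{equation}\label{eq:logtheta}
\log\vartheta_\beta(s)=\mathrm{const}
+\sum_{k\ge1}\frac{(-1)^{k-1}\cos2\pi ks}{k\sinh(2\pi^2k/\beta)} .
\end{equation}
Put $B(0)=0$ and
\begin{equation}\label{eq:B}
B(\beta):=\log\frac{\vartheta_\beta(0)}{\vartheta_\beta(1/2)}
=\sum_{k=1,3,5,\dots}\frac{2}{k\sinh(2\pi^2k/\beta)} .
\end{equation}
The series shows that $B$ is continuous and increasing, and that
\begin{equation}\label{eq:Bsize}
B(\beta)<\frac\beta8\quad(\beta>0),\qquad
B(\beta)\sim4e^{-2\pi^2/\beta}\quad(\beta\to0).
\end{equation}

For a finite nonzero positive measure $\rho$ on $\T$, with periodic lift
$\tilde\rho$ to $\R$, let $\lambda_{\beta,\rho}$ be the image of
$\gamma_\beta(u)\dd\tilde\rho(u)$ under $u\mapsto e^{\beta u}$. Let
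$\Fib_\beta$ be the set of these measures. Lebesgue measure on $\T$ gives the
lognormal law with parameters $(0,\beta)$, and point masses give multiples of
the Chihara--Leipnik laws. The next lemma is a form of the known description
of the lognormal fiber (\cite{pakes}, \cite[Theorem~9.4]{agk}). A short proof
is included in the Appendix.

\begin{restatable}[Lognormal fiber]{lemma}{lemfiber}\label{lem:fiber}
Let $\beta>0$.
\begin{enumerate}
\item For $\lambda=\lambda_{\beta,\rho}$ and all real $s$,
\[
Z_\lambda(s)=e^{\beta s^2/2}(\vartheta_\beta*\rho)(s),\qquad
\Leh_\lambda(s)=e^{\beta(s-1/2)} .
\]
\item If $\Leh_\lambda(s)=e^{\beta(s-1/2)}$ on a nonempty open interval
contained in $S_\lambda$, then $\lambda\in\Fib_\beta$.
\end{enumerate}
\end{restatable}

%=====================================================================
\section{Lognormal Universality}\label{sec:universal}
%=====================================================================

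Three operations preserve the gauge when they are applied to both members of
a pair of companions: dilation, multiplication by an integer power of $x$,
and the formation of positive linear combinations of the results. Together
with a passage to the limit, they suffice to move any pair of finite lower
rate into the lognormal fiber.

\begin{restatable}[Universality]{theorem}{thmuniversal}\label{thm:universal}
Let $S\subset S_\mu\cap S_\nu$ be unbounded, and let $\beta\in(0,\infty)$
satisfy $\beta\ge r(\Leh_\mu)$, the rate being taken on $S$. Then the
following statements are equivalent:
\begin{enumerate}
\item $\mu$ and $\nu$ are companions on $S$;
\item there are finite nonzero positive measures $\rho,\rho'$ on $\T$ with
\[
\frac{Z_\nu}{Z_\mu}=\frac{\vartheta_\beta*\rho'}{\vartheta_\beta*\rho}
\quad\text{on }I;
\]
\item $\mu\boxtimes\lambda'=\nu\boxtimes\lambda$ for some
$\lambda,\lambda'\in\Fib_\beta$.
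\end{enumerate}
\end{restatable}

The proof periodizes $e^{-\beta s^2/2}Z_\mu(s)$ with exponential weights, in
the manner of the Zak transform~\cite{zak}. The full periodizing sum may
diverge or be undefined. We therefore sum over long windows on which the
boundary terms are negligible and take a limit, as in the
Krylov--Bogolyubov construction of invariant measures.

Since every pair in $\Fib_\beta$ is a pair of companions, the theorem
identifies the set of gauges exactly.

\begin{corollary}[Realizable gauges]\label{cor:gauges}
Let $0<\beta<\infty$. A function is the gauge of some pair of companions on
an unbounded interval, with lower rate at most $\beta$, if and only if it
equals $(\vartheta_\beta*\rho')/(\vartheta_\beta*\rho)$ for finite nonzero
positive measures $\rho,\rho'$ on $\T$. The same is true for right half-lines
and the upper rate.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:universal} and $r\le\eta$. For
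sufficiency take $\lambda_{\beta,\rho}$ and $\lambda_{\beta,\rho'}$, whose
common curve has $r=\eta=\beta$ by Lemma~\ref{lem:fiber}(i).
\end{proof}

%=====================================================================
\section{Sharp Rigidity}\label{sec:sharp}
%=====================================================================

Corollary~\ref{cor:gauges} turns any extremal problem about gauges into a
problem about two measures on the circle. For the oscillation the extremal
measures are antipodal point masses.

\begin{theorem}[Sharp rigidity]\label{thm:sharp}
Let $\mu$ and $\nu$ be companions on an unbounded interval $S$, with gauge
$G$ and lower rate $r=r(\Leh_\mu)<\infty$.
\begin{enumerate}
\item One has $\osc\log G\le2B(r)$. Equivalently, for some $c>0$,
\begin{equation}\label{eq:sharp}
e^{-B(r)}\le\frac{Z_\nu(s)}{c\,Z_\mu(s)}\le e^{B(r)},\qquad s\in I .
\end{equation}
In particular $\nu=c\mu$ if $r=0$.
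\item If $r>0$, then $\osc\log G=2B(r)$ if and only if
\begin{equation}\label{eq:extremal}
G(s)=c\,\frac{\vartheta_r(s-a)}{\vartheta_r(s-a-\frac12)}
\qquad\text{for some }c>0,\ a\in\R .
\end{equation}
\item For every $\beta>0$, equality is attained, with $r=\eta=\beta$, by
\begin{equation}\label{eq:lattices}
\mu=\sum_{k\in\Z+1/2}e^{-\beta k^2/2}\delta_{e^{\beta k}},\qquad
\nu=\sum_{k\in\Z}e^{-\beta k^2/2}\delta_{e^{\beta k}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertion (i).} Let $\beta\ge r$ be positive and represent $G$ as in
Theorem~\ref{thm:universal}(ii). The function $\vartheta_\beta*\rho$ lies
between $\rho(\T)\vartheta_\beta(\frac12)$ and $\rho(\T)\vartheta_\beta(0)$,
and similarly for $\rho'$. So for all real $a,a'$ each of the two factors in
\begin{equation}\label{eq:twofactors}
\frac{G(a)}{G(a')}
=\frac{(\vartheta_\beta*\rho')(a)}{(\vartheta_\beta*\rho')(a')}\cdot
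\frac{(\vartheta_\beta*\rho)(a')}{(\vartheta_\beta*\rho)(a)}
\end{equation}
is at most $e^{B(\beta)}$. Take $\beta=r$ if $r>0$. If $r=0$, let
$\beta\to0$; then $G$ is constant and strip uniqueness gives $\nu=c\mu$.

\emph{Assertion (ii).} Suppose equality holds. Take $\beta=r$, and let $a$
and $a'$ be a maximum point and a minimum point of $G$. Both factors in
\eqref{eq:twofactors} then equal $e^{B(r)}$. The extrema of $\vartheta_r$ on
$\T$ are unique, so the first factor forces $\rho'$ to be concentrated at $a$
and $a'=a+\frac12$ modulo one. The second forces $\rho$ to be concentrated at
$a'$. This is \eqref{eq:extremal}. For the converse, evaluate
\eqref{eq:extremal} at $a$ and $a+\frac12$.

\emph{Assertion (iii).} Up to a common factor, the measures
\eqref{eq:lattices} are $\lambda_{\beta,\delta_{1/2}}$ and
$\lambda_{\beta,\delta_0}$. Apply Lemma~\ref{lem:fiber}(i) and assertion (ii).
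\end{proof}

\begin{remark}[The exponential conjecture]
In~\cite[Section~5]{ataei} the realizable gauge is conjectured to be of order
$e^{-c/\eta}$. Since $r\le\eta$ and $B$ is increasing, the largest
oscillation possible at upper rate $\eta$ is exactly $2B(\eta)$, which is
asymptotic to $8e^{-2\pi^2/\eta}$ as $\eta\to0$. The conjecture therefore
holds, and $c=2\pi^2$ is optimal. By \eqref{eq:Bsize}, the new bound is less
than half of \eqref{eq:old} at every positive rate.
\end{remark}

The bound \eqref{eq:old} is proved in~\cite{ataei} for arbitrary log-convex
solutions of the difference equation. A pair attaining half of it is given
there, and the best constant is left open. That pair turns out to be
extremal.

\begin{restatable}[Log-convex solutions]{proposition}{propconvex}
\label{prop:convex}
Let $Z_1,Z_2$ be positive log-convex functions on $(s_0-1,\infty)$ with
$Z_i(s)=g(s)Z_i(s-1)$ for $s>s_0$. Then
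\[
\osc\log(Z_1/Z_2)\le\tfrac14\,r(g)\le\tfrac14\,\eta(g).
\]
For every $\beta>0$ there is such a pair with $\eta(g)=\beta$ and equality
throughout.
\end{restatable}

Thus convexity alone confines the gauge to a factor $e^{\pm\eta/8}$ and no
further. The exponential gain in Theorem~\ref{thm:sharp} comes from the
positivity of the measures.

%=====================================================================
\section{Finite Windows}\label{sec:windows}
%=====================================================================

The preceding results need an unbounded interval and a finite rate. They say
nothing about a law with power tails at both ends, or about curves known to
agree only on a bounded range of orders. The theta bound holds in these cases
too, with an explicit effective rate.

\begin{theorem}[Window bound]\label{thm:window}
Let $\mu$ and $\nu$ be companions on an interval $S$, bounded or not, with
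gauge $G$.
\begin{enumerate}
\item If $[a,b]\subset I$ and $b-a>1$, then
\begin{equation}
\osc\log G\le2B\Bigl(\frac{K_\mu'(b)-K_\mu'(a)+4\pi}{b-a-1}\Bigr).
\end{equation}
\item If $s,t\in S$ and $t-s>2$, then
\begin{equation}\label{eq:window}
\osc\log G\le2B\Bigl(\frac{\Lambda_\mu(t)-\Lambda_\mu(s)+4\pi}{t-s-2}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

For example, if the curve grows by a factor of at most $1000$ across some
window of length $22$, the argument of $B$ is below one. The gauge is then
within a factor $\exp(\pm1.1\times10^{-8})$ of a constant. Letting
$t-s\to\infty$ in \eqref{eq:window} gives a second proof of
Theorem~\ref{thm:sharp}(i), so the bound is sharp in the limit of long
windows.

The proof works in the complex strip. It uses positivity only through the
ridge inequality \eqref{eq:ridge}, as is customary for analytic
characteristic functions~\cite{linnik}. Call $h>0$ \emph{regular} if neither
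$Z_\mu$ nor $Z_\nu$ vanishes on $I+ih$. All but countably many $h$ are
regular, and for these the function
\begin{equation}
\ell(x)=\log\frac{|G(x+ih)|}{G(x)}
\end{equation}
is continuous and periodic. Let $\mathcal P$ and $\mathcal Z$ be the poles
and the zeros of $G$ in $\{0\le\Re z<1,\ 0<\Im z<h\}$, listed with
multiplicity, and write $d_\zeta=h-\Im\zeta$. We use a variant of the
Nevanlinna characteristic~\cite{hayman},
\begin{equation}\label{eq:T}
T(h)=\int_0^1\ell^+(x)\dd x+2\pi\sum_{\zeta\in\mathcal P}d_\zeta .
\end{equation}
The free energy bounds this quantity from above.

\begin{restatable}[Characteristic bound]{lemma}{lemchar}\label{lem:char}
If $h$ is regular, $[a,b]\subset I$ and $b-a>1+2h$, then
\[
(b-a-1-2h)\,T(h)\le\tfrac12h^2\bigl(K_\mu'(b)-K_\mu'(a)\bigr).
\]
\end{restatable}

In turn, the characteristic at a single height controls the gauge on the real
line.

\begin{restatable}[Theta comparison]{lemma}{lemcompare}\label{lem:compare}
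If $h$ is regular and $T(h)\le\pi h$, then $\osc\log G\le2B(2\pi/h)$.
\end{restatable}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Put $D=K_\mu'(b)-K_\mu'(a)\ge0$ and $h_0=2\pi(b-a-1)/(D+4\pi)$. For regular
$h<h_0$ we have $hD<2\pi(b-a-1-2h)$. Lemma~\ref{lem:char} therefore applies
and gives $T(h)\le\pi h$. Apply Lemma~\ref{lem:compare} and let
$h\uparrow h_0$ to obtain (i). For (ii), take $a=s$ and $b=t-1$ and use
\eqref{eq:chord}.
\end{proof}

%=====================================================================
\section{Determinacy}\label{sec:determinacy}
%=====================================================================

The first open problem in the conclusion of~\cite{ataei} asks whether
geometric growth of the curve along a sequence forces a nontrivial fiber. It
does not. Indeterminacy requires one of two special properties, and small
perturbations destroy both.

\begin{restatable}[Generic determinacy]{theorem}{thmgeneric}
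\label{thm:generic}
Let $S\subset S_\mu$.
\begin{enumerate}
\item If $\mu$ is not determinate on $S$, then either $\mu$ has a
real-analytic density on $\Rpos$, or there is $\zeta\in\C$ such that
$Z_\mu(\zeta+n)=0$ for every integer $n$ with $\Re\zeta+n\in I$.
\item Let $S=(s_0,\infty)$, and let $\kappa$ be a finite measure with compact
support in $\Rpos$. For all $\varepsilon>0$ outside a countable set,
$\mu+\varepsilon\kappa$ is determinate on every right half-line contained
in $S$.
\end{enumerate}
\end{restatable}

Part (i) adapts the idea of Wielandt's characterization of the Gamma
function~\cite{remmert}: an entire periodic function that grows slowly in the
vertical direction is constant. The perturbation in part (ii) does not affect
the growth of the curve, which gives the following.

\begin{corollary}[Determinacy at every rate]\label{cor:norate}
\leavevmode
\begin{enumerate}
\item If $S_\mu$ contains a right half-line and the support of $\mu$ is
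unbounded above, there is a measure $\mu'$, determinate on that half-line,
with $\Leh_{\mu'}(s)/\Leh_\mu(s)\to1$ as $s\to\infty$.
\item For every $\beta>0$ there is a probability law $\mu'$ with a smooth
positive density, determinate on $\R$, such that
$\Leh_{\mu'}(s)\sim e^{\beta(s-1/2)}$ both as $s\to\infty$ and as
$s\to-\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\mu'=\mu+\varepsilon\kappa$ as in Theorem~\ref{thm:generic}(ii), with
$\kappa$ given by a smooth density supported in $[1,2]$. In (i), for $s>0$ we
have $Z_\kappa(s)\le2^sZ_\kappa(0)$ and $Z_\mu(s)\ge3^s\mu([3,\infty))$, so
$Z_{\mu'}/Z_\mu\to1$. In (ii), let $\mu$ be lognormal with
$Z_\mu(s)=e^{\beta s^2/2}$. Then $Z_\kappa/Z_\mu\to0$ at both ends of the
line, and it remains to normalize $\mu'$.
\end{proof}

\begin{remark}[One-sided examples]
If the curve is given on all of $\R$, a lognormal law restricted to
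$[1,\infty)$ is already determinate by the reflection argument
of~\cite{ataei}, because its curve flattens at $-\infty$. That example has
lower rate zero on $\R$. The laws in Corollary~\ref{cor:norate}(ii) have
lower rate $\beta$, so their determinacy is not a consequence of slow growth
at either end.
\end{remark}

%=====================================================================
\section{Conclusion}\label{sec:conclusion}
%=====================================================================

At a finite growth rate, the possible gauges of the Lehmer transform are
exactly those of the lognormal fiber. This gives the optimal form of the
rigidity theorem, with two interlaced geometric lattices as an extremal pair.
The rate determines how large the ambiguity can be, but at a positive rate it
does not determine whether any ambiguity is present.

Two questions remain. One is to describe the gauges that occur when the lower
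rate is infinite or the interval is bounded. Theorem~\ref{thm:window} bounds
them, but we do not claim that its constants are optimal for a window of
fixed length. The other is to decide determinacy for an individual measure,
for which Theorem~\ref{thm:generic}(i) gives only a necessary condition for
failure.

\appendix
%=====================================================================
\section{Proofs}
%=====================================================================

The results are restated and proved in the order of the text. We start with
the lognormal fiber and the reduction to it.

\lemfiber*

\begin{proof}
\emph{Assertion (i).} For a positive measure $\sigma$ on $\R$, let
$\lambda[\sigma]$ be the image of $\gamma_\beta\dd\sigma$ under
$u\mapsto e^{\beta u}$. Completing the square gives
\begin{equation}\label{eq:square}
Z_{\lambda[\sigma]}(s)=e^{\beta s^2/2}\int_\R\gamma_\beta(s-u)\dd\sigma(u).
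\end{equation}
For $\sigma=\tilde\rho$ the integral is $(\vartheta_\beta*\rho)(s)$, which is
periodic and cancels in the transform.

\emph{Assertion (ii).} Write $\lambda=\lambda[\sigma]$. The measure $\sigma$
is locally finite, because $Z_\lambda$ is finite somewhere. By hypothesis,
the integral in \eqref{eq:square} takes the same finite value at $s$ and at
$s-1$ for all $s$ in an open interval. Hence $\lambda[\sigma]$ and
$\lambda[\sigma_1]$ have the same partition function on that interval, where
$\sigma_1$ is the translate of $\sigma$ by one. Strip uniqueness gives
$\sigma=\sigma_1$, so $\sigma$ is the lift of a finite measure on $\T$.
\end{proof}

\thmuniversal*

\begin{proof}
With $\lambda=\lambda_{\beta,\rho}$ and $\lambda'=\lambda_{\beta,\rho'}$,
statement (ii) reads $Z_\mu Z_{\lambda'}=Z_\nu Z_\lambda$ on $I$. By strip
uniqueness it is equivalent to (iii). It implies (i), because the quotient in
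(ii) is periodic. It remains to derive (ii) from (i). Let $G$ be the gauge,
write $K=K_\mu$, and suppose first that $\beta>r(\Leh_\mu)$.

\emph{Choice of windows.} There are $\beta'<\beta$ and $s_j,t_j\in S$ with
$t_j-s_j\to\infty$ and
$\Lambda_\mu(t_j)-\Lambda_\mu(s_j)\le\beta'(t_j-s_j)$. Put
$a_j=\lceil s_j\rceil$ and $b_j=\lfloor t_j\rfloor-1$. We may assume
$b_j-a_j\ge3$. Then $[a_j,b_j]\subset I$, and \eqref{eq:chord} gives
\begin{equation}
2d_j:=\beta(b_j-a_j)-\bigl(K'(b_j)-K'(a_j)\bigr)
\ge(\beta-\beta')(t_j-s_j)-3\beta\longrightarrow\infty .
\end{equation}
Choose $c_j\in\R$ so that $\phi_j(s)=K(s)-\beta s^2/2-c_js$ satisfies
$\phi_j'(a_j)=d_j$. Then $\phi_j'(b_j)=-d_j$. Since $\phi_j''\ge-\beta$,
\begin{equation}\label{eq:slopes}
\phi_j'\ge d_j-2\beta\ \text{ on }[a_j,a_j+2],\qquad
\phi_j'\le-(d_j-2\beta)\ \text{ on }[b_j-2,b_j].
\end{equation}

\emph{Approximate periodization.} For $0\le s\le2$ define
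\begin{equation}\label{eq:Fj}
F_j(s)=C_j\sum_{n=a_j}^{b_j-2}e^{\phi_j(s+n)},
\end{equation}
with $C_j>0$ chosen so that $F_j(1)=1$. For $0\le s\le1$,
\[
F_j(s+1)-F_j(s)=C_je^{\phi_j(s+b_j-1)}-C_je^{\phi_j(s+a_j)} .
\]
Let $\varepsilon_j=e^{2\beta-d_j}$, which tends to zero. By
\eqref{eq:slopes}, the first term on the right is at most $\varepsilon_j$
times the term $n=b_j-2$ of $F_j(s)$. The second is at most $\varepsilon_j$
times the term $n=a_j+1$. Hence
\begin{equation}\label{eq:almost}
|F_j(s+1)-F_j(s)|\le\varepsilon_jF_j(s),\qquad0\le s\le1 .
\end{equation}
In particular $F_j(0)\to1$ and $F_j(2)\to1$.

\emph{The periodized measures.} For $m\in\{\mu,\nu\}$, let $m^{j,n}$ be the
image of $x^n\dd m(x)$ under the dilation $x\mapsto e^{-c_j-\beta n}x$, and
put
\[
m^j=C_j\sum_{n=a_j}^{b_j-2}e^{-\beta n^2/2-c_jn}\,m^{j,n}.
\]
The same constants are used for $\mu$ and for $\nu$. These are positive
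measures, and for $0\le s\le2$
\[
Z_{m^j}(s)=C_je^{\beta s^2/2}\sum_{n=a_j}^{b_j-2}
e^{-\beta(s+n)^2/2-c_j(s+n)}Z_m(s+n).
\]
Since $Z_\nu(s+n)=G(s)Z_\mu(s+n)$, it follows that
\begin{equation}\label{eq:samegauge}
Z_{\mu^j}(s)=e^{\beta s^2/2}F_j(s),\qquad
Z_{\nu^j}(s)=G(s)Z_{\mu^j}(s),\qquad0\le s\le2 .
\end{equation}

\emph{Passage to the limit.} By \eqref{eq:samegauge} at $s=0$ and $s=2$, the
measures $(1+x^2)\dd\mu^j$ and $(1+x^2)\dd\nu^j$ have bounded total mass.
Along a subsequence, $\mu^j\to\lambda$ and $\nu^j\to\lambda'$ vaguely on
$\Rpos$. For $0<s<2$ the function $x^s/(1+x^2)$ tends to zero at both ends of
$\Rpos$. Therefore $Z_{\mu^j}\to Z_\lambda$ and $Z_{\nu^j}\to Z_{\lambda'}$
pointwise on $(0,2)$. Thus $Z_\lambda(1)=e^{\beta/2}$ and
$Z_{\lambda'}=GZ_\lambda$ on $(0,2)$, so both limits are nonzero.

By \eqref{eq:almost}, the function $F(s)=e^{-\beta s^2/2}Z_\lambda(s)$
satisfies $F(s+1)=F(s)$ on $(0,1)$, and so does $GF$. Hence both $\lambda$
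and $\lambda'$ have the transform $e^{\beta(s-1/2)}$ on $(1,2)$. By
Lemma~\ref{lem:fiber} they belong to $\Fib_\beta$, and
$G=(\vartheta_\beta*\rho')/(\vartheta_\beta*\rho)$ on $(0,2)$ for suitable
$\rho,\rho'$. Both sides are periodic, so (ii) follows.

\emph{The critical case.} Suppose $\beta=r(\Leh_\mu)>0$, and let
$\beta_j\downarrow\beta$ with $\beta_j>\beta$. By the case already proved,
\[
G\cdot(\vartheta_{\beta_j}*\rho_j)=\vartheta_{\beta_j}*\rho_j',
\]
where we may normalize $\rho_j(\T)=1$. Integration over $\T$ gives
$\min G\le\rho_j'(\T)\le\max G$. Along a subsequence, $\rho_j$ and $\rho_j'$
therefore converge weakly to nonzero measures $\rho$ and $\rho'$. Since
$\vartheta_{\beta_j}\to\vartheta_\beta$ uniformly, the identity passes to the
limit.
\end{proof}

For log-convex solutions, the logarithm of the theta function is replaced by
the Green function of the circle.

\propconvex*

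\begin{proof}
Let $\varphi_i=\log Z_i$. By convexity $g$ is nondecreasing. The function
$p=\varphi_1-\varphi_2$ is periodic, and its distributional second derivative
is a periodic signed measure with Jordan decomposition
$p''=\sigma_+-\sigma_-$. The two parts have the same mass $m$ per period, and
$\sigma_+\le\varphi_1''$ by minimality of the decomposition. For
$s_0<s<t-1$, using right derivatives,
\[
m\lfloor t-1-s\rfloor\le\varphi_1''\bigl((s,t-1]\bigr)
=\varphi_1'(t-1)-\varphi_1'(s)\le\log g(t)-\log g(s).
\]
Hence $m\le r(g)$.

Let $Q$ be the periodic function equal to $s(1-s)/2$ on $[0,1]$. On $\T$ we
have $Q''=\delta_0-1$ and $\osc Q=\frac18$. Thus $p$ differs from
$Q*\sigma_+-Q*\sigma_-$ by a constant, and $\osc p\le m/4$.

For equality take $\varphi_1(s)=\beta(s^2/2+Q(s-\frac12))$ and
$\varphi_2(s)=\beta(s^2/2+Q(s))$. Up to scaling and affine terms, this is the
pair in the appendix of~\cite{ataei}. Both functions are convex,
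$g(s)=e^{\beta(s-1/2)}$, and $p(0)-p(\frac12)=\beta/4$.
\end{proof}

Next come the two lemmas behind the window bound. In both, $\mu$ and $\nu$
are companions on $S$ with gauge $G$, and $T$ is given by \eqref{eq:T}.

\lemchar*

\begin{proof}
Put $v(x,y)=K_\mu(x)-\log|Z_\mu(x+iy)|$. By \eqref{eq:ridge}, $v\ge0$, and
$v=\partial_yv=0$ on the real axis. The ridge inequality for $\nu$ reads
$|G(x+ih)|\,|Z_\mu(x+ih)|\le G(x)Z_\mu(x)$. Together with $v\ge0$, it gives
\begin{equation}\label{eq:vtop}
v(x,h)\ge\ell^+(x),\qquad x\in I .
\end{equation}
As a distribution, $\Delta v=K_\mu''(x)-2\pi\sum_\zeta\delta_\zeta$, where
$\zeta$ runs over the zeros of $Z_\mu$ with multiplicity.

Let $x_0=(a+b)/2$, $A=(b-a)/2$ and $\omega=\pi/(2h)$. Define
\begin{equation}
\begin{gathered}
\chi(x)=\frac{\cosh\omega(x-x_0)}{\cosh\omega A},\qquad
\psi(x)=\Bigl(1-\frac\pi2\chi(x)\Bigr)^+,\\
\Phi(x,y)=h-y-h\,\chi(x)\sin\bigl(\omega(h-y)\bigr).
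\end{gathered}
\end{equation}
The function $\Phi$ is harmonic. Since $0\le\sin u\le u$ on $[0,\pi/2]$,
\begin{equation}\label{eq:Phibounds}
(h-y)\psi(x)\le\Phi^+(x,y)\le h-y,\qquad0\le y\le h .
\end{equation}
The region $\Omega=\{0<y<h,\ \Phi>0\}$ is given by
\[
\chi(x)<\frac{h-y}{h\sin(\omega(h-y))} .
\]
The right side extends smoothly to $[0,h]$, with values in $[2/\pi,1]$.
Moreover $\chi(x_0)<1/\cosh(\pi/2)<2/\pi$, because $A>h$. So $\Omega$ lies in
$[a,b]\times[0,h]$, and its boundary consists of the segment $[a,b]$, the
segment $\{\psi>0\}+ih$ and two smooth arcs.

A given zero of $Z_\mu$ lies on these arcs for at most one value of $A$. The
asserted inequality is continuous in $A$, so after shrinking $A$ slightly we
may assume that $\partial\Omega$ contains no zero. Green's formula then gives
\begin{equation}\label{eq:green}
\iint_\Omega\Phi\,K_\mu''\dd x\dd y-2\pi\sum_{\zeta\in\Omega}\Phi(\zeta)
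=\int_{\partial\Omega}\bigl(\Phi\,\partial_nv-v\,\partial_n\Phi\bigr),
\end{equation}
where $\partial_n$ is the outward normal derivative. The boundary integrand
vanishes on $[a,b]$. On the rest of the boundary $\Phi=0$ and
$\partial_n\Phi\le0$, so the integrand is nonnegative. On the upper segment
$-\partial_n\Phi=\psi$. By \eqref{eq:vtop}, the right side of
\eqref{eq:green} is therefore at least $\int_\R\psi\,\ell^+\dd x$.

Every pole of $G$ in $\Omega$ is a zero of $Z_\mu$ of at least the same
order. Using \eqref{eq:Phibounds} and the periodicity of $G$, we obtain
\begin{equation}\label{eq:weighted}
\begin{aligned}
\tfrac12h^2\bigl(K_\mu'(b)-K_\mu'(a)\bigr)
&\ge\int_\R\psi\,\ell^+\dd x
+2\pi\sum_{\zeta\in\mathcal P}\sum_{n\in\Z}\psi(\Re\zeta+n)\,d_\zeta\\
&\ge T(h)\,\inf_{x}\sum_{n\in\Z}\psi(x+n).
\end{aligned}
\end{equation}
The sets $\{\psi>u\}$, $0<u<1$, are intervals, and an interval of length $L$
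contains at least $L-1$ points of $x+\Z$. Integrating in $u$ gives
$\sum_n\psi(x+n)\ge\int\psi-1$. Finally,
\[
\int\psi\ge\int_a^b\Bigl(1-\frac\pi2\chi\Bigr)\dd x
=b-a-2h\tanh\omega A\ge b-a-2h .
\]
Substitution in \eqref{eq:weighted} completes the proof.
\end{proof}

\lemcompare*

\begin{proof}
For $k\in\Z$ let $u_k(y)=\int_0^1e^{-2\pi ikx}\log|G(x+iy)|\dd x$. This
function is even, and it is smooth near $0$ and near $h$. Taking Fourier
coefficients of $\Delta\log|G|$ gives, on $(0,h)$,
\[
u_k''-4\pi^2k^2u_k
=2\pi\Bigl(\sum_{\zeta\in\mathcal Z}-\sum_{\zeta\in\mathcal P}\Bigr)
e^{-2\pi ik\Re\zeta}\,\delta_{\Im\zeta}.
\]
We solve this equation with $u_k'(0)=0$. Since
$\widehat\ell(k)=u_k(h)-u_k(0)$, the result is
\begin{equation}\label{eq:jensen}
\widehat\ell(k)=2\sinh^2(\pi kh)\,u_k(0)
+\Bigl(\sum_{\zeta\in\mathcal Z}-\sum_{\zeta\in\mathcal P}\Bigr)
e^{-2\pi ik\Re\zeta}\,\frac{\sinh(2\pi kd_\zeta)}{k}.
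\end{equation}
Here and below, quotients at $k=0$ are defined by continuity. The case $k=0$
is Jensen's formula, and it says that also
\begin{equation}\label{eq:Tzeros}
T(h)=\int_0^1\ell^-\dd x+2\pi\sum_{\zeta\in\mathcal Z}d_\zeta .
\end{equation}
By \eqref{eq:T}, \eqref{eq:Tzeros} and the hypothesis $T(h)\le\pi h$, we have
$2d_\zeta\le h$ for every $\zeta\in\mathcal P\cup\mathcal Z$.

Define
\begin{equation}
\tau_k=\frac{k}{\sinh(\pi kh)}\,\widehat{\ell^+}(k)
+\sum_{\zeta\in\mathcal P}e^{-2\pi ik\Re\zeta}\,
\frac{\sinh(2\pi kd_\zeta)}{\sinh(\pi kh)},
\end{equation}
and define $\tau_k'$ in the same way from $\ell^-$ and $\mathcal Z$. Then
$\tau_0=\tau_0'=T(h)/(\pi h)\le1$, and \eqref{eq:jensen} becomes
\begin{equation}\label{eq:coefficients}
u_k(0)=\frac{\tau_k-\tau_k'}{2k\sinh(\pi kh)},\qquad k\neq0 .
\end{equation}

For $0<\alpha\le1$ the function
\[
\frac{\sinh\alpha\xi}{\alpha\sinh\xi}
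=\prod_{n\ge1}\Bigl(\alpha^2+\frac{1-\alpha^2}{1+\xi^2/(\pi n)^2}\Bigr)
\]
is positive definite on $\R$, because each factor is a characteristic
function. So is its limit $\xi/\sinh\xi$ as $\alpha\to0$. Take $\xi=\pi kh$
and $\alpha=2d_\zeta/h$. Then $(\tau_k)$ and $(\tau_k')$ are sums of products
of positive definite sequences. By Herglotz's theorem they are the Fourier
coefficients of positive measures $\tau$ and $\tau'$ on $\T$, each of mass at
most one.

Let $\beta=2\pi/h$ and $P(s)=-\log\vartheta_\beta(s+\frac12)$. By
\eqref{eq:logtheta}, $\widehat P(k)=1/(2k\sinh\pi kh)$ for $k\ne0$. Hence
\eqref{eq:coefficients} says that, on the real line,
\[
\log G=\mathrm{const}+P*\tau-P*\tau' .
\]
Each convolution has oscillation at most $\osc P=B(\beta)$.
\end{proof}

It remains to prove the determinacy theorem.

\thmgeneric*

\begin{proof}
\emph{Assertion (i).} Suppose that neither alternative holds, and let $\nu$
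be a companion of $\mu$ with gauge $G$. If $\zeta$ were a pole of $G$, then
$Z_\mu$ would vanish at all integer translates of $\zeta$ in the strip. So
$G$ is entire.

Since $I$ has length greater than two, there is $x_0$ with
$[x_0-1,x_0+1]\subset I$. By \eqref{eq:ridge}, $|Z_\mu|$ and $|Z_\nu|$ have a
common bound $M$ on the strip over this interval. The function
$y\mapsto Z_\mu(x_0+iy)$ is the Fourier transform of the image of
$x^{x_0}\dd\mu$ under the logarithm. If it decayed exponentially, Fourier
inversion would give $\mu$ a real-analytic density. Hence, using conjugate
symmetry, there are points $z_j=x_0+iy_j$ with $y_j\to+\infty$ and
$\log(M/|Z_\mu(z_j)|)=o(y_j)$.

On the same strip, $w=\log(M/|Z_\mu|)$ is nonnegative and superharmonic, and
it dominates the subharmonic function $\log^+|G|$. For $|z-z_j|\le\frac12$,
the two mean value inequalities give
\[
\log^+|G(z)|\le\frac4\pi\iint_{|z'-z|<1/2}\log^+|G|
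\le\frac4\pi\iint_{|z'-z_j|<1}w\le4w(z_j)=o(y_j).
\]
By periodicity, $|G|\le e^{o(y_j)}$ on the whole line $\Im z=y_j$. Write
$G(z)=\sum_kg_ke^{2\pi ikz}$. Computing the coefficients on that line gives
$|g_{-k}|\le e^{-2\pi ky_j+o(y_j)}$, so $g_{-k}=0$ for $k\ge1$. Since $G$ is
real on $\R$, also $g_k=0$ for $k\ge1$. Thus $G$ is constant, and $\nu$ is a
multiple of $\mu$ by strip uniqueness.

\emph{Assertion (ii).} On the half-plane $H=\{\Re z>s_0\}$ put
\[
E(z)=Z_\mu(z+1)Z_\kappa(z)-Z_\mu(z)Z_\kappa(z+1).
\]
If $E\equiv0$, then $\Leh_{\mu+\varepsilon\kappa}(s)=\Leh_\kappa(s)$ for
large $s$. This curve is bounded, so its lower rate is zero, and
Theorem~\ref{thm:sharp}(i) applies for every $\varepsilon$. Assume therefore
that $E\not\equiv0$, so that $E$ has countably many zeros.

Suppose $\mu+\varepsilon\kappa$ is not determinate on some right half-line
in $S$. By assertion (i), either it has a real-analytic density, or there is
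$\zeta\in H$ with
\begin{equation}\label{eq:progression}
Z_\mu(\zeta+n)+\varepsilon Z_\kappa(\zeta+n)=0,\qquad n=0,1,2,\dots
\end{equation}
The first case occurs for at most one $\varepsilon$. Otherwise $\kappa$ would
have a nonzero real-analytic density with compact support.

In the second case, the equations for $n=0$ and $n=1$ give $E(\zeta)=0$.
Moreover, a given $\zeta$ satisfies \eqref{eq:progression} for at most one
$\varepsilon$. Otherwise all moments of the compactly supported complex
measure $x^\zeta\dd\kappa$ would vanish, and the Weierstrass approximation
theorem would force $\kappa=0$. The exceptional values of $\varepsilon$ are
therefore countable.
\end{proof}

\end{document}
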